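\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Throughput and Latency Scaling Laws in Information-Centric Networks with Independent Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caching inside a wireless network shortens downloads and relieves the server. Azimdoost, Westphal and Sadjadpour quantified both effects when each cache holds the content independently, with a common probability bounded away from one. Their proof evaluates separate sums for path search in a grid, ring search in a grid, and path search in a random network. We obtain all three cases from one tail estimate involving a single search radius $\ell$. The latency is of order $\ell$, and the busiest cell carries on the order of $b\ell^2$ downloads, where $b$ is the mean number of nodes in a cell. As in the original work, latency is the mean hop count, and throughput is defined by a network-wide and a local constraint on mean traffic. We keep the network-wide budget as a parameter, so the same proof gives the original throughput laws and their later revision.
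\end{abstract}

\section{Introduction}

A user of an information-centric network (ICN) asks for content by name, and any node that holds a copy may answer \cite{Jacobson}. When copies are plentiful, a request is answered close to where it starts. When they are scarce, it travels to the server, and the links around the server become crowded. The performance of the network therefore depends on how far a request has to go.

Azimdoost, Westphal and Sadjadpour \cite{AWS12} turned this picture into scaling laws. Their main result, Theorems 2 and 3 of \cite{AWS12}, gives the orders of latency and throughput in three scenarios. In each scenario the proof writes the mean hop count as a double sum and estimates it over the different ranges of the caching probability, using closed forms, integrals and the error function. A second set of calculations gives the traffic near the server. We ask two questions:

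\begin{enumerate}
\item Can one argument cover all the scenarios and all the ranges of the caching probability?
\item Can the same argument bound the traffic everywhere in the network?
\end{enumerate}

Both answers are positive. Let $\ell$ be the distance at which a search expects to have met about one copy, capped at the diameter of the network. With constant probability a search goes that far, unless it meets the server first. It goes beyond $j\ell$ with probability exponentially small in $j$. Hence the latency is of order $\ell$, and the largest load has the order of the number of nodes in a ball of radius $\ell$. The only fact about series that we need is that $\sum_j (j+1)^2e^{-cj}$ converges for $c>0$.

The results are stated in two Theorems. Theorem \ref{thm:delay} is the latency law of \cite{AWS12}, and Theorem \ref{thm:rate} contains its throughput law. We keep the model of \cite{AWS12}: caches are independent, their common occupancy probability stays away from one, queueing is ignored, and throughput is defined through mean traffic. The grid throughput in \cite{AWS12} also assumes a network-wide traffic budget that its authors later revised \cite{AWS16}. Theorem \ref{thm:rate} holds for every budget and gives both versions.

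Section \ref{sec:related} describes earlier work, and Section \ref{sec:model} fixes the model. Section \ref{sec:theorems} contains the Theorems and their proofs. Section \ref{sec:discussion} treats examples and variants, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Capacity scaling without caches goes back to Gupta and Kumar \cite{GK}. The division into cells, the round-robin schedule and the comparison of total traffic with transport capacity all come from that line of work; see \cite{XK}.

The closest works are \cite{AWS12} and its successor \cite{AWS16}. The model, the laws proved below, and the observation that the server is the most loaded point are due to them. \cite{AWS16} allows a general transmission range and a fixed number of contents with different popularities. It keeps the four-lemma plan of \cite{AWS12} and starts from the same three double sums. We know of no other proof of the full set of laws.

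Parts of the picture appear in neighboring models. \cite{Jin} computes the mean of the truncated geometric hop count on a path of length $d$ with hit probability $\rho$ and obtains $\Theta(\min\{d,1/\rho\})$. This is essentially the latency law for path search in a grid. For nearest-copy delivery, the distance to a copy scales as the inverse square root of the density of copies; see \cite{GPT} for grids and \cite{MY} for random networks. \cite{MY} also finds the load of each cell by using the symmetry of a torus, which a fixed server destroys. Example 4 of \cite{NSW} limits the rate of nearest-cache delivery by counting the nodes that use one cache, as our lower bound on the load does for the server.

Summing tail probabilities and grouping nodes into shells are standard tools. Our contribution is to reduce all the laws of \cite{AWS12}, including the load of every cell, to the single estimate in Lemma \ref{lem:radius}.

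\section{Preliminaries}
\label{sec:model}

\subsection{Network Model}

There are $n$ nodes in an $s\times s$ array of cells, with $s\ge2$, and $b=n/s^2$ is the mean number of nodes in a cell. Two cells that share a side are joined by a link. Distance means lattice distance between cells, so the diameter is\footnote{We write $f\preceq g$, $f\succeq g$ and $f\equiv g$ for $f=O(g)$, $f=\Omega(g)$ and $f=\Theta(g)$. Logarithms are natural, and $n$ is large.}
\[
D=2(s-1)\equiv\sqrt{n/b}.
\]
A hop stays inside a cell or crosses one link. One node, at any position, is the server and always has the content.

\subsubsection{Grid Network}
Each cell is a single node, and $b=1$.

\subsubsection{Random Network}
The nodes are independent and uniform in the unit square, and the side of a cell is proportional to the transmission range $r(n)$. Thus $b\equiv nr^2(n)$. We take the range large enough that $b\ge12\log n$. The case treated in \cite{AWS12} is $b\equiv\log n$.

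The Chernoff bound states that a binomial variable $X$ with mean $b$ satisfies $\Pr(|X-b|\ge b/2)\le2e^{-b/12}$ \cite[Ch.~4]{MU}. So, with probability at least $1-2s^2/n=1-2/b\to1$, every cell has between $b/2$ and $3b/2$ nodes. We fix any such placement. All later probabilities refer to the cache contents.

In both networks, for every cell $x$ and integer $k\ge1$:
\begin{itemize}
\item[(V1)] there are $O(bk^2)$ nodes within distance $k$ of $x$;
\item[(V2)] if $k\le D$, then $\Omega(bk^2)$ of them lie outside $x$.
\end{itemize}
Indeed, at most $(2k+1)^2$ cells are within distance $k$ of $x$. For $k\le D$ they include a neighbor of $x$, and also a square block of side $\lfloor k/4\rfloor+1$ with a corner at $x$.

\subsection{Content Discovery Algorithm}

A node $v$ searches in rounds, looking at its own cache in round $0$.

\subsubsection{Path-wise Discovery}
A shortest path of cells from $v$ to the server is chosen without regard to the cache contents. Round $k\ge1$ inspects the cell $k$ steps along this path. Round $1$ also inspects the rest of the cell of $v$.

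\subsubsection{Expanding Ring Search}
Round $k$ inspects every node at distance $k$ from $v$.

The three scenarios of \cite{AWS12} are listed below, each with an exponent $\alpha$.
\begin{center}
\begin{tabular}{cllc}
\hline
Scenario & Network & Search & $\alpha$\\
\hline
$i$ & grid & path-wise & $1$\\
$ii$ & grid & ring & $2$\\
$iii$ & random & path-wise & $1$\\
\hline
\end{tabular}
\end{center}

Let $d_v\le D$ be the number of hops from $v$ to the server. It is the distance between their cells, except that $d_v=1$ for the other nodes in the server's cell. The search stops in the first round $h_v$ that finds the content, and the download then takes $h_v$ hops along a shortest path. A search that lasts until round $d_v$ is answered by the server.

For $0\le k<d_v$, let $N_v(k)$ be the number of caches covered by rounds $1,\dots,k$. There are absolute constants $c_1,c_2>0$ such that
\begin{equation}
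c_1bk^\alpha\le N_v(k)\le c_2bk^\alpha. \label{eq:growth}
\end{equation}
For path-wise discovery this holds because each round adds $\Theta(b)$ caches. For ring search it is (V1) and (V2).

\subsection{Content Distribution in Steady-State}

As in \cite{AWS12}, we follow one content, which the caches hold independently with a common probability $\rho=\rho(n)$. If a cache keeps the content for mean time $1/\mu$ and then lacks it for mean time $1/\lambda$, then $\rho=\lambda/(\lambda+\mu)$. We assume that $\rho\le\bar\rho$ for a constant $\bar\rho<1$.\footnote{This is how the hypothesis $\rho(n)\nrightarrow1$ of \cite{AWS12} has to be read. Since $N_v(k)\ge k$, equation \eqref{eq:tail} gives $E[h_v]\le(1-\rho)/\rho$, which tends to zero along any subsequence on which $\rho\to1$.} A search passes a round exactly when it has found nothing so far. Therefore
\begin{equation}
\Pr(h_v>k)=
\begin{cases}
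(1-\rho)^{1+N_v(k)}, & 0\le k<d_v,\\
0, & k\ge d_v.
\end{cases}
\label{eq:tail}
\end{equation}

\subsection{Latency and Throughput Capacity}

Each hop takes constant time, so the latency is measured by $E[h]=\frac1n\sum_vE[h_v]$.

Suppose that every node lacking the content downloads it at rate $\gamma$. The \emph{load} $\Lambda_x$ of a cell $x$ is the expected number of downloads that start in, pass through or end in $x$. Put $\Lambda=\max_x\Lambda_x$. The channel has rate $W$, and a constant number $M^2$ of groups of cells use it in turn. The throughput capacity $\gamma_{max}$ is the largest $\gamma$ such that
\begin{equation}
n\gamma E[h]\le T\qquad\text{and}\qquad\gamma\Lambda\le W/M^2, \label{eq:feasible}
\end{equation}
where $T$ is the budget of the whole network in bit-hops per second. These are the two tests that define the capacity in \cite{AWS12}, where they are applied in Lemmas 3 and 4. The second is checked there on links; Lemma \ref{lem:load} below shows that links and cells give the same order. The budgets used in \cite{AWS12} are
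\begin{equation}
T\equiv W\sqrt n\ \ \text{(grid)},\qquad T\equiv Wn/b\ \ \text{(random)}. \label{eq:budget}
\end{equation}

The grid budget in \eqref{eq:budget} is an assumption of that model, and interference does not force it. The transport capacity $W\sqrt n$ of a unit square is measured in bit-meters per second. Dividing it by the hop length $1/\sqrt n$ gives $T\equiv Wn$, the value adopted in \cite{AWS16}. We leave $T$ arbitrary.

\section{Theorem Statements and Proofs}
\label{sec:theorems}

Define the \emph{search radius}
\begin{equation}
\ell=\min\left\{D,\ \left\lceil(\rho b)^{-1/\alpha}\right\rceil\right\}, \label{eq:ell}
\end{equation}
with $\ell=D$ when $\rho=0$.

\begin{theorem}\label{thm:delay}
Consider the networks of Section \ref{sec:model}, with independent caches and $\rho\le\bar\rho<1$. In the random network, assume that every cell has between $b/2$ and $3b/2$ nodes, which holds with probability tending to one. Then
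\[
E[h]\equiv\ell .
\]
Explicitly, the latency has the following orders.
\begin{itemize}
\item Scenario $i$:
\[
\begin{cases}
\sqrt n, & \rho\preceq1/\sqrt n,\\
1/\rho, & \rho\succeq1/\sqrt n.
\end{cases}
\]
\item Scenario $ii$:
\[
\begin{cases}
\sqrt n, & \rho\preceq1/n,\\
1/\sqrt\rho, & \rho\succeq1/n.
\end{cases}
\]
\item Scenario $iii$, with $b\equiv\log n$:
\[
\begin{cases}
\sqrt{n/\log n}, & \rho\preceq\frac1{\sqrt{n\log n}},\\
1/(\rho\log n), & \frac1{\sqrt{n\log n}}\preceq\rho\preceq\frac1{\log n},\\
1, & \rho\succeq\frac1{\log n}.
\end{cases}
\]
\end{itemize}
\end{theorem}

Both Theorems rest on the following Lemma.

\begin{lemma}\label{lem:radius}
There is a constant $p>0$, depending only on $\bar\rho$, such that for every node $v$ and integer $j\ge0$,
\begin{align}
\Pr(h_v>j\ell)&\le e^{-c_1j}, \label{eq:far}\\
\Pr(h_v\ge\min\{\ell,d_v\})&\ge p. \label{eq:near}
\end{align}
\end{lemma}

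\begin{IEEEproof}
In \eqref{eq:far} we may assume that $j\ge1$ and $j\ell<d_v$. Then $\ell<D$, so $\rho b\ell^\alpha\ge1$ by \eqref{eq:ell}. Now \eqref{eq:tail} and \eqref{eq:growth} give
\[
\Pr(h_v>j\ell)\le e^{-\rho N_v(j\ell)}\le e^{-c_1\rho b\ell^\alpha j^\alpha}\le e^{-c_1j}.
\]

In \eqref{eq:near} we may assume that $d_v\ge1$. Put $k=\min\{\ell,d_v\}-1$. Then $\rho bk^\alpha\le1$ by \eqref{eq:ell}, so $\rho N_v(k)\le c_2$. Since $1-\rho\ge e^{-\rho/(1-\rho)}$,
\[
\Pr(h_v>k)=(1-\rho)^{1+N_v(k)}\ge e^{-(1+c_2)/(1-\bar\rho)}.
\]
Take $p$ to be the right-hand side.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:delay}]
By \eqref{eq:far}, every node satisfies
\[
E[h_v]\le\ell\,E\big[\lceil h_v/\ell\rceil\big]=\ell\sum_{j\ge0}\Pr(h_v>j\ell)\preceq\ell .
\]
By (V1) and $n\equiv bD^2$, at least half of the nodes have $d_v\ge\varepsilon D\ge\varepsilon\ell$, for a small constant $\varepsilon\in(0,1)$. Each of them has $E[h_v]\ge p\varepsilon\ell$ by \eqref{eq:near}. Hence $E[h]\equiv\ell$. The listed orders are \eqref{eq:ell} with $D\equiv\sqrt{n/b}$.
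\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:delay}, for every budget $T>0$, the throughput capacity defined by \eqref{eq:feasible} is
\begin{equation}
\gamma_{max}\equiv\min\left\{\frac{T}{n\ell},\ \frac{W}{b\ell^2}\right\}. \label{eq:rate}
\end{equation}
With the budgets \eqref{eq:budget}, it has the following orders.
\begin{itemize}
\item Scenario $i$:
\[
\begin{cases}
W/n, & \rho\preceq1/\sqrt n,\\
W\rho/\sqrt n, & \rho\succeq1/\sqrt n.
\end{cases}
\]
\item Scenario $ii$:
\[
\begin{cases}
W/n, & \rho\preceq1/n,\\
W\sqrt{\rho/n}, & \rho\succeq1/n.
\end{cases}
\]
\item Scenario $iii$, with $b\equiv\log n$:
\[
\begin{cases}
W/n, & \rho\preceq\frac1{\sqrt{n\log n}},\\
W\rho^2\log n, & \frac1{\sqrt{n\log n}}\preceq\rho\preceq\frac1{\log n},\\
W/\log n, & \rho\succeq\frac1{\log n}.
\end{cases}
\]
\end{itemize}
With the revised grid budget $T\equiv Wn$, the orders are $W\max\{\rho^2,1/n\}$ in scenario $i$ and $W\max\{\rho,1/n\}$ in scenario $ii$.
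\end{theorem}

It remains to find the largest load, for which we use the same two inequalities.

\begin{lemma}\label{lem:load}
$\Lambda\equiv b\ell^2$. The largest expected number of downloads crossing a link has the same order.
\end{lemma}

\begin{IEEEproof}
Fix a cell $x$. Let $A_0$ be the set of nodes within distance $\ell$ of $x$. For $j\ge1$, let $A_j$ be the set of nodes whose distance from $x$ lies in $(j\ell,(j+1)\ell]$. A download to $v\in A_j$ can meet $x$ only if $h_v>j\ell$. So (V1) and \eqref{eq:far} give
\[
\Lambda_x\le\sum_{j\ge0}|A_j|\,e^{-c_1j}\preceq b\ell^2\sum_{j\ge0}(j+1)^2e^{-c_1j}\preceq b\ell^2 .
\]
This also bounds the traffic on each link of $x$.

By (V2), there are $\Omega(b\ell^2)$ nodes outside the server's cell with $d_v\le\ell$. By \eqref{eq:near}, each of them downloads from the server with probability at least $p$. Thus the server's cell, and one of its at most four links, carries $\Omega(b\ell^2)$ downloads on average.
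\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
Inserting $E[h]\equiv\ell$ and $\Lambda\equiv b\ell^2$ into \eqref{eq:feasible} gives \eqref{eq:rate}. In the grid with $T\equiv W\sqrt n$, the minimum has order $W/(\sqrt n\,\ell)$, because $\ell\preceq\sqrt n$. In either network with $T\equiv Wn/b$, it has order $W/(b\ell^2)$, because $\ell\ge1$. The values of $\ell$ listed in Theorem \ref{thm:delay} now give every entry.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

The proof is complete. We add two examples and three remarks on the model.

\subsubsection{Example 1}
Let $\lambda$ and $\mu$ be positive constants. Then $\rho$ is constant, and $\ell\equiv1$ in all three scenarios. The latency is bounded, and the random network with $b\equiv\log n$ has throughput of order $W/\log n$. With either search, the grid has throughput of order $W/\sqrt n$ under \eqref{eq:budget}, and of order $W$ under the revised budget. Without caches we have $\ell=D$, and each of these throughputs falls to $W/n$.

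\subsubsection{Example 2}
Let $\rho=1/\sqrt n$ in the grid. Path-wise discovery has $\ell\equiv\sqrt n$, while ring search has $\ell\equiv n^{1/4}$. Ring search therefore gains a factor $n^{1/4}$ in latency. In throughput it gains $n^{1/4}$ under \eqref{eq:budget} and $\sqrt n$ under the revised budget. So the two searches, which agree in order for constant $\rho$, can differ greatly when copies are sparse.

\subsubsection{Ties with the Server}
Suppose that a cache found in round $d_v$ may answer in place of the server. This does not change $h_v$, so only the lower bound on $\Lambda$ needs checking. If $\rho b\le1$, then $\rho b\ell^\alpha\le4$. For $d_v\le\ell$, the $O(b\ell^\alpha)$ caches of rounds $0,\dots,d_v$ are then all empty with constant probability, and the proof of Lemma \ref{lem:load} applies. If $\rho b>1$, then $\ell=1$, and the downloads to the nodes of one cell already give $\Lambda\succeq b$. Both Theorems are unchanged.

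\subsubsection{Several Contents}
As in \cite{AWS16}, take a fixed number of contents with fixed positive popularities, each with its own presence probability at most $\bar\rho$. Then $E[h]$ and every $\Lambda_x$ are weighted averages of their single-content values, and the content with the largest radius determines the orders of $E[h]$ and $\Lambda$. Both Theorems therefore hold with $\rho$ replaced by the smallest presence probability. Taking $T\equiv Wn/b$ gives Theorems 2 and 3 of \cite{AWS16}.

\subsubsection{Probabilities That Depend on the Level}
The preliminary Theorem 1 of \cite{AWS12} concerns path search in a grid with $4i$ nodes at distance $i\le\sqrt n$ from the server, each holding the content with probability $\rho_i$. Its formula is the rate $W\sqrt n/(nE[h])$ allowed by the first constraint in \eqref{eq:feasible}, with $E[h]$ written out. Summing tail probabilities gives the equivalent form
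\[
nE[h]=\sum_{i=1}^{\sqrt n}4i\sum_{j=1}^{i}\prod_{k=j}^{i}(1-\rho_k).
\]
The derivation in \cite{AWS12} is already short, and we claim no simplification of it. For general $\rho_i$ this rate is only an upper bound. For instance, let $\rho_i=0$ for $1\le i\le n^{1/3}$ and $\rho_i=1/2$ beyond. The sum has order $n$, so the formula gives $W/\sqrt n$. However, the server answers $\Omega(n^{2/3})$ nodes, which forces $\gamma\preceq Wn^{-2/3}$.

\section{Conclusion And Future Work}
\label{sec:conclusion}

For independent caches with a common presence probability bounded away from one, the latency and throughput laws of \cite{AWS12} follow from two inequalities at the search radius $\ell$. The mean hop count has order $\ell$ and the largest mean load has order $b\ell^2$. The different regimes only record whether $\ell$ is of order one, of the order of the diameter, or in between.

Like the original, the argument treats mean traffic and assumes independence. Caching along the delivery path makes nearby caches dependent. Independence is used here only to prove Lemma \ref{lem:radius}, so establishing its two inequalities for such a policy, with a suitable radius, would determine the latency and throughput of that policy as well.

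\end{document}
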